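# LEGENDRE INTEGRAL FUNCTIONS, POLYHEDRAL SPACES, AND A GAUSSIAN THRESHOLD

Claude

*Autonomous unpublished manuscript*

Bauschke, Borwein, and Combettes observed that the Boltzmann–Shannon entropy on $L_1[0,1]$ lies outside their theory of Legendre functions, and they raised the problem of accommodating such integral functions. We determine what can be gained by passing to another Banach space continuously embedded in $L_1$ of a probability measure. For every Legendre integrand whose domain is not the whole real line, the infinite-dimensional spaces on which the integral function is Legendre are, up to isomorphism, exactly the separable polyhedral ones. On each of them, Legendre duality, surjectivity of the gradient, and zone consistency all fail. For finite Legendre integrands satisfying a rapid growth condition, an infinite-dimensional reflexive space is available if and only if the integrand is $O(\exp(Ct^2))$ for some $C$, and every such space is isomorphic to a Hilbert space.

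*Keywords:* Bregman projection; convex integral function; entropy; essentially smooth; Legendre function; Orlicz space; polyhedral space; zone consistent.

*Mathematics Subject Classification:* Primary 52A41; Secondary 46B03, 46B20, 46E30, 46N10

## 1. Introduction

### 1.1. Legendre functions (in Banach spaces)

Let $f$ be a proper lower semicontinuous convex function on a real Banach space $X$. Following Bauschke, Borwein, and Combettes [1], one calls $f$:

- *essentially smooth*, when $\partial f$ is single-valued and locally bounded at each point of its domain;
- *essentially strictly convex*, when $f$ is strictly convex on the convex subsets of $\operatorname{dom}\partial f$ and $(\partial f)^{-1}$ is locally bounded at each point of its domain;
- *Legendre*, when it has both properties.

Three principal theorems of [1] concern a Legendre function on a *reflexive* space. The conjugate $f^*$ is Legendre [1, Corollary 5.5]. The gradient maps $\operatorname{int}\operatorname{dom}f$ onto $\operatorname{int}\operatorname{dom}f^*$ [1, Theorem 5.10]. Finally, $f$ is *zone consistent*: Bregman projections onto closed convex sets that meet $\operatorname{int}\operatorname{dom}f$ exist, are unique, and remain in $\operatorname{int}\operatorname{dom}f$ [1, Corollary 7.9].

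### 1.2. A difficulty: integral functions

The most familiar Legendre functions on $\mathbb R^n$ are sums $\sum_i\phi(x_i)$, such as the entropies of Boltzmann–Shannon, Burg, and Fermi–Dirac. Their continuous counterparts are the integral functions
$$I_\phi(x)=\int\phi(x(s))\,d\mu(s).$$
As noted in [1, Remark 5.7], the Boltzmann–Shannon entropy is not essentially smooth on $L_1[0,1]$, because its domain has empty interior. That remark poses the challenge of bringing such functions into the theory.

One may keep the space $L_1$ and look for substitutes for the Legendre property. Strong rotundity of $I_\phi$ was studied by Borwein and Lewis [2], and later by Borwein and Yao [4]. Alternatively, one may keep the definition and change the space. A stronger norm easily gives the domain an interior, as in $L_\infty$, in $C[0,1]$, or in a Sobolev space of sufficiently high order. Moreover, Legendreness by itself places no restriction on a separable space: by work of Borwein and Vanderwerff [3], each nonempty open convex subset of such a space is the domain of a Legendre function.

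### 1.3. Objective

*Our aim is to identify the Banach spaces of functions on which an entropy, or a rapidly growing integral function, can be Legendre, and to decide whether the three theorems above survive there.*

### 1.4. Standing assumptions

From now on,
$$\phi:\mathbb R\to[0,+\infty]\ \text{is Legendre},\qquad J=\operatorname{int}\operatorname{dom}\phi,\qquad \Phi(t)=\phi(t)+\phi(-t).$$
Nonnegativity is no restriction, since a tangent may be subtracted from $\phi$.

A *function space* is a Banach space $X$ which is a linear subspace of $L_1(\mu)$, for some probability measure $\mu$, and whose inclusion $\iota:X\to L_1(\mu)$ is continuous. No lattice property is required. We call $X$ a *Legendre space for $\phi$* if $I_\phi|_X$ is a Legendre function on $X$.

### 1.5. Summary of the results

We say that $\phi$:

- is *rapid*, if either $\operatorname{dom}\phi\ne\mathbb R$, or $\operatorname{dom}\phi=\mathbb R$ and $\lim_{t\to+\infty}\Phi(\lambda t)/\Phi(t)=+\infty$ for some $\lambda>1$;
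- has *at most Gaussian growth*, if $\phi(t)\le C\exp(Ct^2)$ for some $C$ and all $t\in\mathbb R$.

Our main results are as follows.

(**Polyhedrality**) If $\operatorname{dom}\phi\ne\mathbb R$, then an infinite-dimensional Banach space is isomorphic to a Legendre space for $\phi$ if and only if it is separable and isomorphically polyhedral (Theorems 5.2 and 5.3). In particular, it is never reflexive.

(**Breakdown**) If $\operatorname{dom}\phi\neq\mathbb R$, then all three conclusions recalled in Sec. 1.1 fail on *every* infinite-dimensional Legendre space for $\phi$ (Theorem 5.4). Thus no choice of an infinite-dimensional function space makes those theorems available for the classical entropies.

(**Gaussian threshold**) If $\phi$ is rapid, then it has an infinite-dimensional reflexive Legendre space if and only if it has at most Gaussian growth, and any such space is isomorphic to a Hilbert space (Corollary 6.4).

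Several ideas come from Banach space theory. Fonf and Hájek showed that a $\sigma$-compact boundary yields a polyhedral renorming; see [8] and [6, Corollary 13]. This is the nearest predecessor of our Theorem 3.1. The added difficulty here is that an entropy may be finite on the boundary of its domain, so its level sets can contain points without subgradients. The compactness argument in Theorem 5.2 is in the spirit of Grothendieck's theorem on subspaces of $L_\infty$ that are closed in $L_p$ [7]. Rapidity is the analogue at infinity of a condition that Leung [10] imposed at zero on Orlicz sequence spaces. The function $\exp(t^2)$ is known to be critical for Rademacher series in rearrangement invariant spaces [14] and for the strict singularity of their inclusions into $L_1$ [9]. The averaging in Theorem 6.1 adapts an idea going back to Rudin [15]. To our knowledge, these subjects have not been connected with Legendre integral functions before.

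### 1.6. Organization

Section 2 collects known material. In Sec. 3, we prove a polyhedrality criterion for general convex functions, and Sec. 4 applies it to compactly embedded function spaces. Integrands with restricted domain are treated in Sec. 5, and finite rapid integrands in Sec. 6. The examples in Sec. 7 explain the role of the hypotheses.

### 1.7. Notation

We follow [1]. Thus $B_X$ is the closed unit ball, $B(x;r)=x+rB_X$, $f'(x;h)$ is the directional derivative, and gradients are Gâteaux gradients. The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A function is *coercive* if its lower level sets are bounded. For a finite set $F\subseteq X^*$, we put $p_F(x)=\max_{u\in F}|\langle u,x\rangle|$. We write $\phi(x)$ for $\phi\circ x$, and relations between measurable functions are meant almost everywhere.

## 2. Facts

In this section and the next, $X$ is any real Banach space and $f:X\to\,]-\infty,+\infty]$ is proper, lower semicontinuous, and convex.

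### 2.1. Essential smoothness and coercivity

**Fact 2.1.** The following are equivalent.

- (i) $f$ is essentially smooth.
- (ii) $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\neq\emptyset$, and $\operatorname{dom}\partial f=\operatorname{int}\operatorname{dom}f$.
- (iii) $f$ is differentiable on $\operatorname{int}\operatorname{dom}f\neq\emptyset$, and $f'(x;y-x)=-\infty$ whenever $x\in\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$ and $y\in\operatorname{int}\operatorname{dom}f$.

**Proof.** See [1, Theorem 5.6 and Lemma 4.2]. □

**Fact 2.2 (Moreau–Rockafellar).** The set $\operatorname{int}\operatorname{dom}f^*$ consists of those $x^*\in X^*$ for which $f-x^*$ is coercive.

**Proof.** See [1, Fact 3.1]. □

**Fact 2.3 (Brøndsted–Rockafellar).** Let $c,\epsilon>0$ and $(f-x^*)(x)\le\inf(f-x^*)+c$. Then there are $z\in B(x;c/\epsilon)$ and $z^*\in\partial f(z)\cap B(x^*;\epsilon)$. In particular, $\operatorname{ran}\partial f$ is dense in $\operatorname{dom}f^*$.

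**Proof.** See [12, Theorem 3.17]. □

Our necessary conditions use only the following property:
$$f\text{ is essentially smooth and }\operatorname{int}\operatorname{dom}f^*\ne\emptyset.\tag{L}$$

**Lemma 2.4.**

- (i) *Let $x^*\in\operatorname{ran}\partial f$. Then $(\partial f)^{-1}$ is locally bounded at $x^*$ if and only if $f-x^*$ is coercive. Hence every Legendre function satisfies* (L).
- (ii) *If $f$ satisfies* (L), *then $(\partial f)^{-1}$ is locally bounded at $\nabla f(e)$ for some $e\in\operatorname{int}\operatorname{dom}f$, and $\operatorname{ran}\nabla f$ spans a dense subspace of $X^*$.*
- (iii) *If $f$ satisfies* (L), *then so does its restriction to any closed subspace $Y$ that meets $\operatorname{int}\operatorname{dom}f$.*

**Proof.** (i) If $(\partial f)^{-1}(B(x^*;\epsilon))\subseteq RB_X$, then Fact 2.3 places the set $\{f-x^*\le\inf(f-x^*)+c\}$ inside $(R+c/\epsilon)B_X$. Conversely, coercivity gives $x^*\in\operatorname{int}\operatorname{dom}f^*$. Then $\partial f^*$, which extends $(\partial f)^{-1}$, is locally bounded at $x^*$.

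(ii) By Fact 2.3, the gradients are dense in the nonempty open set $\operatorname{int}\operatorname{dom}f^*$. Apply Fact 2.2 and (i).

(iii) Fix $y_0\in Y\cap\operatorname{int}\operatorname{dom}f$. A point interior to $\operatorname{dom}f|_Y$ relative to $Y$ is a proper convex combination of $y_0$ and a point of $\operatorname{dom}f$. So this relative interior equals $Y\cap\operatorname{int}\operatorname{dom}f$, and Fact 2.1(iii) passes to $f|_Y$. Coercivity of $f-x^*$ passes to $Y$ as well. □

### 2.2. Polyhedral spaces

A Banach space is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope, and *isomorphically polyhedral* if this holds for an equivalent norm. A *boundary* is a set $B\subseteq B_{X^*}$ such that each $x$ satisfies $\langle u,x\rangle=\|x\|$ for some $u\in B$. A space is *$c_0$-saturated* if every closed infinite-dimensional subspace contains an isomorphic copy of $c_0$.

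**Fact 2.5 (Fonf).** A separable Banach space is isomorphically polyhedral if and only if some equivalent norm has a countable boundary. Such a space is $c_0$-saturated.

**Proof.** See [5] and [10, Theorems 1 and 2]. □

### 2.3. Compactness and Rademacher series

**Fact 2.6.**

- (i) An injective bounded operator between Banach spaces with nonclosed range is compact on some closed infinite-dimensional subspace.
- (ii) If $\nu$ is a finite measure, then every weakly Cauchy sequence in $L_\infty(\nu)$ converges in the norm of $L_1(\nu)$.

**Proof.** (i) The operator is not an isomorphism on any closed subspace of finite codimension, so [11, Proposition 2.c.4] applies. (ii) Identify $L_\infty(\nu)$ with a space $C(K)$ and $\nu$ with a Radon measure on $K$, and use dominated convergence. □

**Fact 2.7.** Let $\mathcal R$ be the closed span in $L_1[0,1]$ of the Rademacher functions $r_n(s)=\operatorname{sign}\sin(2^n\pi s)$. The norms of $L_1$ and $L_2$ are equivalent on $\mathcal R$, and $\exp(Cx^2)$ is integrable for all $x\in\mathcal R$ and $C>0$.

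**Proof.** See [16, Chap. V, Sec. 8]. □

## 3. A Criterion for Polyhedrality

We say that $\nabla f$ is *weakly uniformly continuous* on a set $V$ if, for every $\epsilon>0$, there is a finite set $F\subseteq X^*$ such that $\|\nabla f(x)-\nabla f(y)\|\le\epsilon$ whenever $x,y\in V$ and $p_F(x-y)\le1$.

**Theorem 3.1 (Polyhedrality Criterion).** *Suppose $f$ satisfies* (L) *and $\operatorname{int}\operatorname{dom}f$ is the union of bounded open convex sets $V_1\subseteq V_2\subseteq\cdots$, on each of which $\nabla f$ is weakly uniformly continuous. Then $\operatorname{ran}\nabla f$ is contained in a $\sigma$-compact set, $X^*$ is separable, and $X$ is isomorphically polyhedral.*

**Proof.** Each $V_n$ is totally bounded for every seminorm $p_F$, so $\nabla f(V_n)$ is totally bounded in norm. This proves the first assertion and, by Lemma 2.4(ii), the second. Let $(u_j)_{j\ge1}$ be dense in $X^*$.

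*Step 1. Construction of a convex body.* By Lemma 2.4(ii), there are $e\in\operatorname{int}\operatorname{dom}f$ and $\epsilon>0$ such that
$$W=(\partial f)^{-1}\big(B(\nabla f(e);3\epsilon)\big)$$
is bounded. We may assume that $e\in V_1$. Since $\nabla f$ is norm continuous on $V_1$, there is an open ball $V_0\subseteq V_1$ about $e$ on which $\|\nabla f-\nabla f(e)\|\le\epsilon$.

Choose finite sets $F_0\subseteq F_1\subseteq\cdots$ in $X^*$ such that $nu_j\in F_n$ for $1\le j\le n$, and such that the seminorms $p_n=p_{F_n}$ satisfy
$$x,y\in V_{n+1},\quad p_n(x-y)\le2\quad\Rightarrow\quad\|\nabla f(x)-\nabla f(y)\|\le2^{-n}\epsilon.\tag{3.1}$$
The image of $V_n$ in the finite-dimensional normed space $(X/\ker p_n,p_n)$ is bounded and convex, so it can be approximated from outside by polytopes. Taking a preimage, we obtain a finite intersection $P_n$ of closed halfspaces with
$$V_n\subseteq P_n\subseteq V_n+\{p_n\le1\}.$$
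The set $Q=\bigcap_{n\ge0}P_n$ is closed and convex, and it contains $V_0$.

*Step 2. $Q\subseteq W\subseteq\operatorname{int}\operatorname{dom}f$.* The second inclusion holds by Fact 2.1. Let $x\in Q$, and pick $x_n\in V_n$ with $p_n(x-x_n)\le1$. Then $p_n(x_{n+1}-x_n)\le2$. By (3.1), the sequence $(\nabla f(x_n))$ stays in $B(\nabla f(e);3\epsilon)$ and converges in norm to some $x^*$ in this ball. In particular, $(x_n)$ lies in $W$ and is bounded. Since $|\langle u_j,x-x_n\rangle|\le1/n$ for $n\ge j$, it converges weakly to $x$. Passing to the limit in
$$f(z)\ge f(x_n)+\langle\nabla f(x_n),z-x_n\rangle\qquad(z\in X)$$
gives $x^*\in\partial f(x)$. Thus $x\in W$.

*Step 3. The sections of $Q$ are polytopes.* Let $E$ be a finite-dimensional subspace. By Step 2, the set $K=Q\cap(e+E)$ is a compact subset of $\bigcup_nV_n$. Hence $K\subseteq V_m$ for some $m\ge1$. Put $K'=P_0\cap\dots\cap P_{m-1}\cap(e+E)$. Since $V_m\subseteq P_n$ for $n\ge m$, we have $K=K'\cap V_m$. So $K$ is nonempty, closed, and relatively open in the convex set $K'$. Therefore $K=K'$, which is a polytope.

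It follows that $(Q-e)\cap(e-Q)$ is the unit ball of an equivalent polyhedral norm. □

## 4. Integral Functions: Basic Properties

In Secs. 4–6,
$$\boxed{X\text{ is a function space and }f=I_\phi|_X.}$$

### 4.1. Derivatives

The function $f$ is lower semicontinuous by Fatou's lemma. It is strictly convex on its domain because $\phi$ is. For $x,y\in\operatorname{dom}f$, monotone convergence gives
$$f'(x;y-x)=\int\phi'(x;y-x)\,d\mu,\tag{4.1}$$
where the integrand is at most $\phi(y)$.

Suppose $X\neq\{0\}$ and $e\in\operatorname{int}\operatorname{dom}f$. Every $h\in X$ satisfies $e\pm rh\in\operatorname{dom}f$ for small $r>0$, so $h$ vanishes on the set where $e$ is an endpoint of $J$. Deleting this set and renormalizing $\mu$ changes $f$ only by an additive constant and a positive factor. *We therefore assume that $e$ takes its values in $J$.* The same is then true of each $x\in\operatorname{int}\operatorname{dom}f$, since $x$ is a proper convex combination of $e$ and a point of $\operatorname{dom}f$.

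If $B(x;r)\subseteq\operatorname{dom}f$ with $r>0$, and $h\in B_X$, then convexity and (4.1) yield
$$r|\phi'(x)h|\le\phi(x+rh)+\phi(x-rh),\qquad f'(x;h)=\int\phi'(x)h\,d\mu.\tag{4.2}$$
So $f$ is always differentiable on $\operatorname{int}\operatorname{dom}f$. By Lemma 2.4(i), *$f$ is Legendre if and only if it is essentially smooth and $D_f(\cdot,x)$ is coercive for every $x\in\operatorname{int}\operatorname{dom}f$.*

To check coercivity, we note that for each compact interval $I\subseteq J$ there are $\alpha,\beta>0$ with
$$\phi(b)-\phi(a)-\phi'(a)(b-a)\ge\alpha|b|-\beta\qquad(a\in I,\ b\in\mathbb R).\tag{4.3}$$
Indeed, $\phi'$ is strictly increasing, and it suffices to minorize $\phi(b)$ by the tangents at two points of $J$, one on each side of $I$.

### 4.2. Uniform integrability

The next inequality allows us to treat both kinds of rapid integrands together.

**Lemma 4.1.** *Suppose $\phi$ is rapid and $0<\rho<1$. Then there is $\delta>0$ with the following property: for each $\epsilon>0$, there is $K\ge0$ such that, for all $a,b\in\mathbb R$,*
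$$\phi(a+\delta b)\le\phi((1+\rho)a)+\phi((1-\rho)a)+\epsilon\big(\phi(a+b)+\phi(a-b)\big)+K.$$
*If $\operatorname{dom}\phi\ne\mathbb R$, then $K$ can be chosen independently of $\epsilon$.*

**Proof.** The function $\Phi$ is even and nondecreasing on $[0,+\infty[$. If $\operatorname{dom}\phi=\mathbb R$, take $\lambda\ge2$ as in the definition of rapidity. Otherwise take $\lambda=2$. Put $\delta=\rho/(4\lambda)$. We may assume that $a\pm b\in\operatorname{dom}\phi$.

*Case 1.* $\delta|b|\le\rho|a|$. Then $a+\delta b$ lies between $(1-\rho)a$ and $(1+\rho)a$, and convexity suffices.

*Case 2.* $\delta|b|>\rho|a|$, that is, $|a|<|b|/(4\lambda)$. Let $t=|b|/(2\lambda)>0$. Then $|a+\delta b|\le t$, and $\pm\lambda t$ lie between $a-b$ and $a+b$. Hence
$$\phi(a+\delta b)\le\Phi(t),\qquad\Phi(\lambda t)\le2\big(\phi(a+b)+\phi(a-b)\big).$$
If $\operatorname{dom}\phi=\mathbb R$, choose $K$ so that $\Phi(\tau)\le\frac\epsilon2\Phi(\lambda\tau)+K$ for all $\tau\ge0$. Otherwise, $\pm2t\in\operatorname{dom}\phi$ forces $0\in J$ and $2t\le d$, where $d<+\infty$ is the distance from $0$ to $\mathbb R\setminus J$. Then $K=\Phi(d/2)$ works. □

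**Lemma 4.2.** *Suppose $\phi$ is rapid and $x\in\operatorname{int}\operatorname{dom}f$. Then $\{\phi(z):z\in B(x;r)\}$ is uniformly integrable for some $r>0$, and $\nabla f(x)$ belongs to the norm closure of $\iota^*(L_\infty)$.*

**Proof.** Choose $\rho\in\,]0,1[$ such that $m=\phi((1+\rho)x)+\phi((1-\rho)x)$ is integrable. Choose $r_0>0$ and $C$ such that $f\le C$ on $B(x;r_0)$. For $\|h\|\le r_0$ and measurable $E$, Lemma 4.1 gives
$$\int_E\phi(x+\delta h)\,d\mu\le\int_Em\,d\mu+2\epsilon C+K\mu(E).$$
Since $\epsilon$ is arbitrary, the first assertion holds with $r=\delta r_0$. By (4.2), the family $\{\phi'(x)h:h\in B_X\}$ is uniformly integrable as well. Hence $\iota^*(\phi'(x)1_{\{|\phi'(x)|\le N\}})\to\nabla f(x)$ in norm as $N\to+\infty$. □

**Theorem 4.3.** *Suppose $\phi$ is rapid, $f$ satisfies* (L), *and $\iota$ is compact. Then $\iota^*(L_\infty)$ is dense in $X^*$, and the conclusions of Theorem 3.1 hold.*

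**Proof.** Density follows from Lemmas 2.4(ii) and 4.2. As $\iota^*$ is compact, $X^*$ is separable, and hence so is $X$. By Lemma 4.2 and Lindelöf's theorem, $\operatorname{int}\operatorname{dom}f$ is the union of a sequence of open balls such that $\phi(z)$ is uniformly integrable as $z$ ranges over the double of any one of them.

Let $V_n$ be the convex hull of the first $n$ balls, and let $r$ be their smallest radius. A point $z\in V_n+rB_X$ is a convex combination of points $z_1,\dots,z_n$, one from each doubled ball, so $\phi(z)\le\sum_i\phi(z_i)$. In view of (4.2),
$$\{\phi'(x)h:x\in V_n,\ h\in B_X\}\ \text{is uniformly integrable.}\tag{4.4}$$

We claim that $\nabla f$ is uniformly continuous from $(V_n,\|\cdot\|_1)$ to $X^*$. Otherwise, there are $c>0$, $x_k,y_k\in V_n$, and $h_k\in B_X$ with
$$\|x_k-y_k\|_1\to0,\qquad\int(\phi'(x_k)-\phi'(y_k))h_k\,d\mu\ge c.$$
By compactness of $\iota$, we may assume that $x_k\to z$, $y_k\to z$, and $h_k\to h$ almost everywhere, where $z,h\in L_1$. Fix $e\in\operatorname{int}\operatorname{dom}f$. Since $V_n$ is bounded and $V_n+rB_X\subseteq\operatorname{dom}f$, there is $\theta>0$ with $x_k+\theta(x_k-e)\in\operatorname{dom}f$ for all $k$. So $z+\theta(z-e)$ takes values in $\operatorname{cl}J$, and therefore $z$ takes values in $J$. As $\phi'$ is continuous on $J$, the integrands tend to zero almost everywhere. Vitali's theorem and (4.4) give a contradiction, which proves the claim.

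For each $\eta>0$, compactness of $\iota^*$ provides a finite set $F\subseteq X^*$ with $\|h\|_1\le p_F(h)+\eta\|h\|$ on $X$. Thus $\nabla f$ is weakly uniformly continuous on the bounded set $V_n$, and Theorem 3.1 applies. □

## 5. Legendre Entropies Live on Polyhedral Spaces

In this section,
$$\boxed{\operatorname{dom}\phi\ne\mathbb R.}$$

### 5.1. The obstruction

**Lemma 5.1.** *Suppose $e\in\operatorname{int}\operatorname{dom}f$, and let $w(s)>0$ be the distance from $e(s)$ to $\mathbb R\setminus J$.*

- (i) *$w$ is integrable, and there is $C$ such that $|h|\le C\|h\|w$ for all $h\in X$.*
- (ii) *If $x\in\operatorname{dom}\partial f$, then $x$ takes its values in $J$ and $\phi'(x)w$ is integrable.*

**Proof.** (i) If $c$ is a finite endpoint of $J$, then $w\le|e|+|c|$. If $B(e;r)\subseteq\operatorname{dom}f$ and $h\in B_X$, then $e\pm rh$ take values in $\operatorname{cl}J$, so $r|h|\le w$.

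(ii) Since $f'(x;e-x)>-\infty$, the function $\phi'(x;e-x)$ is integrable by (4.1). It equals $-\infty$ wherever $x$ is an endpoint of $J$. Thus $x$ takes values in $J$ and $\phi'(x)(e-x)$ is integrable.

Choose $\rho\in\,]0,1[$ with $(1\pm\rho)e\in\operatorname{dom}f$. Apply Lemma 4.1 with $a=e(s)$ and $b=\pm w(s)/2$, and let $\epsilon\to0^+$. This shows that $\phi(e\pm\delta w/2)$ is integrable. By convexity,
$$\tfrac\delta2|\phi'(x)|w\le\phi(e+\delta w/2)+\phi(e-\delta w/2)+|\phi'(x)(e-x)|.\qquad\square$$

**Theorem 5.2 (Necessity).** *Suppose $f$ satisfies* (L), *as it does when $f$ is Legendre. Then $\iota$ is compact, $X$ and $X^*$ are separable, and $X$ is isomorphically polyhedral.*

**Proof.** By Theorem 4.3, only compactness needs proof. Take $e$ and $w$ as in Lemma 5.1, and let $(h_n)$ be bounded in $X$. Let $Y$ be the closed span of $e$ and the $h_n$, and let $\Sigma_0$ be the $\sigma$-algebra generated by these functions. Each member of $Y$ has a $\Sigma_0$-measurable representative. The measure $d\nu=w\,d\mu$ is finite, and $L_1(\Sigma_0,\nu)$ is separable.

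By Lemma 5.1, the map that sends $g$ to the functional $h\mapsto\int gh\,d\mu$ is bounded from $L_1(\Sigma_0,\nu)$ to $Y^*$, and its range contains all gradients of $f|_Y$. Lemma 2.4(iii) and (ii) now show that $Y^*$ is separable. Hence $(h_n)$ has a weakly Cauchy subsequence.

The operator $h\mapsto h/w$ is bounded from $Y$ to $L_\infty(\nu)$. By Fact 2.6(ii), the corresponding subsequence of $(h_n/w)$ converges in $L_1(\nu)$. Equivalently, the subsequence of $(h_n)$ converges in $L_1(\mu)$. □

### 5.2. The construction

There is no further isomorphic restriction, even for dense subspaces of $L_1[0,1]$.

**Theorem 5.3 (Sufficiency).** *Suppose $Y$ is an infinite-dimensional, separable, isomorphically polyhedral Banach space. Then some closed subspace $X$ of $L_\infty[0,1]$ is isomorphic to $Y$, contains the constants, is dense in $L_1[0,1]$, and is a Legendre space for $\phi$.*

**Proof.** *Step 1. The space.* Let $Z$ be a closed hyperplane through the origin of $Y$. By Fact 2.5, we may renorm $Z$ so that it has a countable boundary. Let $(v_j)_{j\ge1}$ list each member of this boundary infinitely often, and put $v_0=0$.

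Set $E_j=\,]2^{-j-1},2^{-j}]$ for $j\ge0$, and $\eta_0=1/2$. Since $|\phi'|$ tends to $+\infty$ at each finite endpoint of $J$, there are $\eta_j\in\,]0,1/2]$ with $\eta_j\to0$ and
$$t\in J,\quad d(t,\mathbb R\setminus J)\le j\eta_j\quad\Rightarrow\quad|\phi'(t)|\ge2^{j+1}\qquad(j\ge1).\tag{5.1}$$
Define
$$\eta=\sum_{j\geq0}\eta_j1_{E_j},\qquad T_0z=\sum_{j\geq0}(1-2\eta_j)\langle v_j,z\rangle1_{E_j}\quad(z\in Z).$$
As $Z$ contains $c_0$, it has a weakly null sequence $(z_k)_{k\ge1}$ with biorthogonal functionals $z_k^*\in B_{Z^*}$. Dominated convergence gives $\|T_0z_k\|_1\to0$, so we may assume that $\|T_0z_k\|_1\le4^{-k}$. Let $(b_k)_{k\ge1}$ list infinitely often each member of a countable $\|\cdot\|_1$-dense subset of $B_{L_\infty}$. Put
$$Tz=T_0z+\eta\sum_{k\ge1}2^{-k}\langle z_k^*,z\rangle b_k,\qquad X=\{t+Tz:t\in\mathbb R,\ z\in Z\}.$$
On $E_j$, we have
$$|Tz|\le(1-\eta_j)\|z\|,\qquad\text{and}\qquad Tz\ge(1-3\eta_j)\|z\|\ \text{ if }\langle v_j,z\rangle=\|z\|.\tag{5.2}$$
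Applying this to $z$ and $-z$, we see that $t+Tz$ has essential supremum $t+\|z\|$ and essential infimum $t-\|z\|$. Hence $\|t+Tz\|_\infty=|t|+\|z\|$, so $X$ is closed in $L_\infty$ and isomorphic to $Y$.

Moreover, $\|2^kTz_k-\eta b_k\|_1\le2^{-k}$. Thus the $L_1$-closure of $X$ contains $\eta L_\infty$, which is dense in $L_1$ because $\eta>0$.

*Step 2. Essential smoothness.* The set $U=\{t+Tz:t\pm\|z\|\in J\}$ is open, nonempty, and contained in $\operatorname{dom}f$. Let $x=t+Tz\in\operatorname{dom}f\setminus U$. Then $t+\|z\|=\sup J$ or $t-\|z\|=\inf J$. Adding small constants shows that $x\notin\operatorname{int}\operatorname{dom}f$. So $U=\operatorname{int}\operatorname{dom}f$.

By symmetry, assume that $c=t+\|z\|=\sup J$. Fix a constant $e\in J$. If $z=0$, then $\phi'(x;e-x)\equiv-\infty$. If $z\ne0$, then (5.2) provides infinitely many $j$ such that $0<c-x\le3\eta_j\|z\|$ on $E_j$. For all large such $j$, we have $x-e\ge(c-e)/2$ on $E_j$ and, by (5.1), $\phi'(x)\ge2^{j+1}$ there. Consequently,
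$$\int_{E_j}\phi'(x)(e-x)\,ds\le-\tfrac12(c-e).$$
In both cases, (4.1) gives $f'(x;e-x)=-\infty$, so $\partial f(x)=\emptyset$. By Fact 2.1, $f$ is essentially smooth.

*Step 3. Coercivity.* Each $x\in U$ takes values in a compact subinterval of $J$. So $D_f(y,x)\ge\alpha\|y\|_1-\beta$ by (4.3). Let $y=t+Tz\in\operatorname{dom}f$, and let $c$ be a finite endpoint of $J$. Then $\|z\|\le|t|+|c|$. On $E_0$, we get $|y|\ge|t|-\|z\|/2\ge(|t|-|c|)/2$. Therefore
$$\|y\|_\infty\le2|t|+|c|\le8\|y\|_1+3|c|.$$
Thus $D_f(\cdot,x)$ is coercive, and $f$ is Legendre. □

### 5.3. Gradients, projections, and duality

Infinite-dimensional polyhedral spaces are not reflexive, so the theorems recalled in Sec. 1.1 do not apply to them. In fact, their conclusions always fail for our integral functions.

**Theorem 5.4 (Breakdown).** *Suppose $X$ is an infinite-dimensional Legendre space for $\phi$.*

- (i) *$\operatorname{ran}\nabla f$ is meagre in $X^*$. In particular, $\nabla f$ is not onto $\operatorname{int}\operatorname{dom}f^*$.*
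- (ii) *All $u\in X^*$ outside a meagre set have the following property. If $H$ is a hyperplane with normal $u$ that meets $\operatorname{int}\operatorname{dom}f$, and $y\in(\operatorname{int}\operatorname{dom}f)\setminus H$, then $D_f(\cdot,y)$ has no minimizer on $H$.*
- (iii) *$f^*$ is not essentially strictly convex, and hence not Legendre.*

**Proof.** (i) By Theorems 5.2 and 4.3, the linear span $M$ of $\operatorname{ran}\nabla f$ lies in a $\sigma$-compact set. Since $X^*$ is infinite-dimensional, $M$ is meagre.

(ii) Let $u\notin M$, and suppose $x$ is a minimizer. As $f$ is continuous at a point of $H$, the sum rule gives $\nabla f(y)+\kappa u\in\partial f(x)$ for some $\kappa\in\mathbb R$. Hence $\kappa u=\nabla f(x)-\nabla f(y)\in M$, and so $\kappa=0$. Strict convexity yields $y=x\in H$, a contradiction.

(iii) We realize $X^{**}$ as a function space and apply Theorem 5.2 to it. Take $e$ and $w$ as in Lemma 5.1. Let $G$ be the set of measurable $g$ with $gw\in L_1$. For $g\in G$, define $y_g\in X^*$ by $\langle y_g,h\rangle=\int gh\,d\mu$.

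*Step 1. $X^{**}$ is a function space.* Since $X^*$ is separable, each $\xi\in X^{**}$ is the weak* limit of a sequence $(h_n)$ in $X$ with $\|h_n\|\le\|\xi\|$. As $\iota$ is compact, a subsequence converges in $L_1$ and almost everywhere to some $\tilde\xi$. Lemma 5.1(i) and dominated convergence give
$$\langle\xi,y_g\rangle=\int g\tilde\xi\,d\mu\qquad(g\in G).\tag{5.3}$$
Taking $g\in L_\infty\subseteq G$, we see that $\xi\mapsto\tilde\xi$ is a well-defined bounded linear extension of $\iota$. It is injective because $\iota^*(L_\infty)$ is dense in $X^*$. We identify $\xi$ with $\tilde\xi$ and put $F=I_\phi|_{X^{**}}$. By Fatou's lemma, $F$ is bounded on a ball of $X^{**}$ about $e$.

*Step 2. $F=f^{**}$.* For $g\in L_\infty$, we have $f^*(y_g)\le\int\phi^*(g)\,d\mu$. The functions $I_\phi$ on $L_1$ and $I_{\phi^*}$ on $L_\infty$ are conjugate to each other [13]. Hence
$$f^{**}(\xi)\ge\sup_{g\in L_\infty}\int(g\xi-\phi^*(g))\,d\mu=F(\xi).$$
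Conversely, let $x\in\operatorname{int}\operatorname{dom}f$. Then $\phi'(x)\in G$ by Lemma 5.1(ii), and (5.3) yields
$$\langle\xi,\nabla f(x)\rangle-f^*(\nabla f(x))=\int\big(\phi(x)+\phi'(x)(\xi-x)\big)\,d\mu\le F(\xi).$$
The gradients are dense in $\operatorname{int}\operatorname{dom}f^*$, where $f^*$ is continuous. So $\xi-f^*\le F(\xi)$ on this nonempty open set and, by concavity, on all of $\operatorname{dom}f^*$. Thus $f^{**}(\xi)\le F(\xi)$.

*Step 3. A subgradient at the boundary.* Since $f^*$ is bounded above on some ball $B(x^*;\epsilon)$, the function $F-x^*$ is coercive on $X^{**}$. Hence $\operatorname{int}\operatorname{dom}F^*\ne\emptyset$. On the other hand, $X$ contains $c_0$, so $X^{**}$ is not separable. By Theorem 5.2, $F$ is not essentially smooth. As $F$ is differentiable on $\operatorname{int}\operatorname{dom}F$, Fact 2.1 provides
$$\xi\in\operatorname{dom}\partial F\setminus\operatorname{int}\operatorname{dom}F.$$
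Lemma 5.1(ii), applied to $X^{**}$, shows that $g=\phi'(\xi)\in G$. For all $h\in\operatorname{dom}f$,
$$\langle y_g,h\rangle-f(h)\le\int(g\xi-\phi(\xi))\,d\mu=\langle\xi,y_g\rangle-f^{**}(\xi).$$
Taking the supremum over $h$, we obtain $\xi\in\partial f^*(y_g)$. But $\xi\notin\operatorname{int}\operatorname{dom}f^{**}$. By Fact 2.2 and Lemma 2.4(i), applied to $f^*$, the map $(\partial f^*)^{-1}$ is not locally bounded at $\xi$. □

## 6. Finite Integrands and the Gaussian Threshold

We turn to rapid integrands that are finite everywhere. The basic example is $\exp$, the conjugate of the Boltzmann–Shannon integrand.

**Theorem 6.1.** *Suppose $\phi$ is rapid, $\operatorname{dom}\phi=\mathbb R$, $f$ satisfies* (L), *and $X$ contains no copy of $c_0$.*

- (i) *$X$ is closed in $L_1$ and isomorphic to a Hilbert space.*
- (ii) *If $X$ is infinite-dimensional, then $\phi$ has at most Gaussian growth.*

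**Proof.** (i) Fix $e\in\operatorname{int}\operatorname{dom}f$. If $X$ were not closed in $L_1$, then $\iota$ would be compact on a closed infinite-dimensional subspace $Y$ (Fact 2.6(i)), and hence on $Y+\mathbb Re$. By Lemma 2.4(iii), Theorem 4.3, and Fact 2.5, the latter space would contain $c_0$. So $X$ is closed in $L_1$, and its norm is equivalent to $\|\cdot\|_1$.

Rescale the norm so that $f$ is bounded on $B(e;2)$. Wherever $|h|\ge|e|$, the numbers $\pm h$ lie between $e-2h$ and $e+2h$. Hence, for some $C_0$,
$$\int_{\{|h|\ge|e|\}}\Phi(h)\,d\mu\le C_0\qquad(h\in B_X).\tag{6.1}$$
Iterating the inequality $\Phi(\lambda t)\ge\lambda^4\Phi(t)$, which holds for large $t$, shows that $t^4\le C_1(1+\Phi(t))$ for some $C_1$ and all $t$.

Let $\omega=1+|e|$, and let $\nu$ be the probability measure with density $\omega/\|\omega\|_1$. The function $h^4/\omega^3$ is at most $|e|$ where $|h|<|e|$, and at most $h^4$ elsewhere. So (6.1) bounds $\|h/\omega\|_{L_4(\nu)}$ on $B_X$. Since $\|h/\omega\|_{L_1(\nu)}=\|h\|_1/\|\omega\|_1$, the norms $\|h/\omega\|_{L_p(\nu)}$ for $p=1,2,4$ are all equivalent to $\|h\|$. The case $p=2$ proves (i).

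(ii) All constants below are independent of $n$. Choose $h_1,\dots,h_n\in X$ such that the $h_i/\omega$ are orthonormal in $L_2(\nu)$, and put
$$\sigma=\Big(\frac1n\sum_{i=1}^n(h_i/\omega)^2\Big)^{1/2}.$$
Then $\int\sigma^2\,d\nu=1$, while $\int\sigma^4\,d\nu\le C_2$ by convexity and the equivalence of norms. The Cauchy–Schwarz inequality gives
$$\tfrac34\le\int_{\{\sigma\ge1/2\}}\sigma^2\,d\nu\le\big(C_2\,\nu\{\sigma\ge1/2\}\big)^{1/2}.$$
So $\nu\{\sigma\ge1/2\}\ge2c$ for some $c>0$. Choose $R>0$ with $\nu\{|e|>R\}\le c$, and set $A=\{\sigma\ge1/2,\ |e|\le R\}$. Then $\mu(A)\ge c/(1+R)$, and $\sum_ih_i^2\ge n/4$ on $A$.

There is $\kappa>0$ such that $h_\theta=\kappa\sum_i\theta_ih_i\in B_X$ for every Euclidean unit vector $\theta\in\mathbb R^n$. For $t\ge R$, (6.1) implies
$$\Phi(t)\,\mu(A\cap\{|h_\theta|\ge t\})\le C_0.$$
Let $\theta$ be uniformly distributed on the sphere. By rotation invariance, for each $s\in A$,
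$$\mathbb P\{|h_\theta(s)|\ge t\}\ge\mathbb P\{\sqrt n\,|\theta_1|\ge2t/\kappa\}.$$
Now average over $\theta$ and let $n\to+\infty$. Since $\sqrt n\,\theta_1$ converges in law to a standard normal variable $\gamma$, we obtain
$$\Phi(t)\,\mathbb P\{|\gamma|\ge2t/\kappa\}\le C_0(1+R)/c\qquad(t\ge R).$$
Finally, $\mathbb P\{|\gamma|\ge\tau\}\ge c'\exp(-\tau^2)$ for an absolute constant $c'>0$, and the result follows. □

The next two examples show that these conclusions are sharp.

**Example 6.2 (A Hilbertian Legendre Space).** If $\phi$ has at most Gaussian growth, then the Rademacher span $\mathcal R$ is a Legendre space for $\phi$.

**Proof.** By Fact 2.7, $f$ is finite on $\mathcal R$, and hence essentially smooth. Fix $x\in\mathcal R$. For $R$ large enough and all $y\in\mathcal R$,
$$\int_{\{|x|>R\}}|y|\,d\mu\le\mu\{|x|>R\}^{1/2}\|y\|_2\le\tfrac12\|y\|_1.$$
The integrand of $D_f(y,x)$ is nonnegative. Using (4.3) on $\{|x|\le R\}$, we get $D_f(y,x)\ge\frac\alpha2\|y\|_1-\beta$. So $D_f(\cdot,x)$ is coercive. □

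**Example 6.3 (A Nonpolyhedral Legendre Space).** Suppose $\phi$ is rapid and $\operatorname{dom}\phi=\mathbb R$. Let $\Psi=\Phi-\Phi(0)$, and put $m(x)=\int_0^1\Psi(x)\,ds$. Let $X$ be the separable Orlicz space
$$\{x:m(kx)<+\infty\text{ for all }k>0\},\qquad\|x\|=\inf\{k>0:m(x/k)\le1\}.$$
Extend its members to odd functions on $[-1,1]$, equipped with normalized Lebesgue measure. Then $X$ is a Legendre space for $\phi$, but it is not isomorphically polyhedral.

**Proof.** Here $f=(m+\Phi(0))/2$ is finite, and hence essentially smooth. For each $N>0$, rapidity provides $K$ with $\Psi(\lambda t)\ge N\Psi(t)-K$ for all $t$. Since $m(y)\ge\|y\|$ whenever $\|y\|>1$, we get $m(x)\ge N\|x\|/\lambda-K$ for $\|x\|>\lambda$. Thus $f-x^*$ is coercive for every $x^*$, and $f$ is Legendre.

We now work on $[0,1]$. The inductive scheme below resembles that of [10, Theorem 5]. A uniformly bounded sequence that converges almost everywhere also converges in $X$. By the Radon–Nikodým theorem, each functional on $X$ is therefore given on $L_\infty$ by an integrable function.

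Suppose an equivalent norm $q$ has a countable boundary $(u_j)_{j\ge1}$. After scaling, $q\ge2\|\cdot\|_1$. Starting from $x_0=0$, we construct dyadic step functions $x_k$ with $|x_k|\le1$ and $q(x_k)=1-2^{-k}$.

Given $x_k$, put $d_k=(1-|x_k|)r_n$. Take $n$ larger than all earlier choices, and so large that $x_k$ is constant on the dyadic intervals of length $2^{1-n}$ and $|\langle u_j,d_k\rangle|\le2^{-k-2}$ for $j\le k$. This is possible because $(r_n)$ is weak* null in $L_\infty$. Then
$$q(x_k+d_k)\ge2\|x_k+d_k\|_1=2\int_0^1\max\{|x_k|,1-|x_k|\}\,ds\ge1.$$
So $x_{k+1}=x_k+ad_k$ is as required for some $a\in[0,1]$.

The bounded martingale $(x_k)$ converges almost everywhere, and hence in $X$, to some $x$ with $q(x)=1$. Yet for every $j$,
$$\langle u_j,x\rangle\le1-2^{-j}+\sum_{k\ge j}2^{-k-2}<1.$$
This contradiction and Fact 2.5 complete the proof. □

**Corollary 6.4 (Classification).** *Suppose $\phi$ is rapid.*

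- (i) *All Legendre spaces for $\phi$ are isomorphically polyhedral if and only if $\operatorname{dom}\phi\ne\mathbb R$.*
- (ii) *If $\phi$ has at most Gaussian growth, then some Legendre space for $\phi$ is isomorphic to $\ell_2$. Otherwise, all of them are $c_0$-saturated.*
- (iii) *Every Legendre space for $\phi$ that contains no copy of $c_0$ is isomorphic to a Hilbert space.*

**Proof.** If $\operatorname{dom}\phi\ne\mathbb R$, then everything follows from Theorem 5.2 and Fact 2.5. Suppose $\operatorname{dom}\phi=\mathbb R$. Then (i) is Example 6.3, (iii) is Theorem 6.1(i), and the first half of (ii) is Example 6.2.

For the second half, let $Y$ be a closed infinite-dimensional subspace of a Legendre space, and let $e\in\operatorname{int}\operatorname{dom}f$. By Lemma 2.4(iii) and Theorem 6.1(ii), $Y+\mathbb Re$ contains $c_0$. Hence so does $Y$. □

For instance, when $p>1$, the function $x\mapsto\int\exp(|x|^p)\,d\mu$ is Legendre on some infinite-dimensional reflexive function space if and only if $p\le2$.

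## 7. Further Examples

**Example 7.1 (Local Boundedness of $(\partial f)^{-1}$ Matters).** Suppose $\operatorname{dom}\phi\ne\mathbb R$. Then every infinite-dimensional separable Banach space is isomorphic to a function space on which $I_\phi$ is essentially smooth and strictly convex.

**Proof.** Write the space as $\mathbb R\oplus Y_0$, and choose a bounded linear injection $A:Y_0\to c_0$. Carry out the construction of Theorem 5.3 with $Z=c_0$. The map $(t,y)\mapsto t+TAy$ is a bounded injection into $X$ whose range meets $\operatorname{int}\operatorname{dom}f$. Its composition with $f$ is strictly convex, and it satisfies Fact 2.1(iii) by the argument of Lemma 2.4(iii). □

So the obstruction in Theorem 5.2 disappears without the condition that [1] adds to the classical definition of essential strict convexity.

**Example 7.2 (Finiteness of the Measure Matters).** Let $\phi(t)=t-\ln(1+t)$, with domain $]-1,+\infty[$. Then $f(x)=\sum_n\phi(x_n)$ is Legendre on $\ell_2$.

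**Proof.** The domain $\{x\in\ell_2:x_n>-1\text{ for all }n\}$ is open. On it, $f$ is strictly convex and differentiable, with gradient $(x_n/(1+x_n))$. Furthermore,
$$D_f(y,x)=\sum_n\phi\Big(\frac{y_n-x_n}{1+x_n}\Big)\qquad\text{and}\qquad\phi(t)\ge\tfrac14\min\{t^2,|t|\}.$$
Hence $D_f(\cdot,x)$ is coercive. Apply Fact 2.1 and Lemma 2.4(i). □

**Example 7.3 (Rapidity Matters).** For $1<p<+\infty$, the space $L_p[0,1]$ is a Legendre space for $|t|^p/p$ by [1, Lemma 6.2]. Taking $p\ne2$ shows that rapidity cannot be omitted from Corollary 6.4(iii).
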